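# Detecting Incorrect Bias with One Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

Chrisman showed that appending a sampling test to a *pac*-learning algorithm makes it reliable even when the target lies outside the assumed concept class. With probability at least $1-\delta$, the combined algorithm returns an accurate concept or rightly reports a bad bias. His proof uses three lemmas and imports its main estimate from Hoeffding's inequality.

This paper proves the same theorem, for the same algorithm and constants, without quoting any tail inequality. A single elementary integral shows that every test outcome leading to a wrong verdict would be far more likely if the true error rate sat exactly at the test's threshold. This handles false acceptance and false rejection together.

## 1 Introduction

In the Valiant model [Valiant 84], a learner promises an accurate hypothesis on the condition that the target belongs to a known class, its *bias*. [Chrisman 89] showed how to obtain a trustworthy answer when that condition may fail. One runs the learner with tighter parameters, tries its hypothesis on fresh examples, and reports a bad bias if the fraction of mistakes exceeds a threshold. The difficulty lies in showing that this test seldom reaches the wrong verdict.

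A small example shows the idea used here. Suppose a hypothesis is wrong on half of all instances, and the test accepts it if at most a quarter of $m$ trials are mistakes. Every record of hits and mistakes has probability $2^{-m}$. Had the error rate been exactly one quarter, each accepting record would have been at least $(27/16)^{m/4}$ times as likely. Those larger probabilities total at most 1, so the hypothesis is accepted with probability at most $(16/27)^{m/4}$.

Comparing two coins in this way is an old device. Normally one reduces to the worst record, expresses its likelihood ratio as a relative entropy, bounds that entropy by a separate inequality, and then transfers the result to the other tail. These four steps become one if the error rate is moved continuously to the threshold while the record is held fixed.

Section 2 fixes the definitions, and Section 3.1 contains the whole proof. Section 3.2 examines what has been saved, and Section 3.3 recovers Chrisman's result for $h$-dense classes. Section 4 discusses the earlier work on which the argument draws.

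## 2 The Valiant Framework

Concepts are subsets of an instance space whose points have $n$ attributes. An oracle supplies independent instances from an unknown distribution $D$, each labeled by the target concept $L_*$. The error $\mathit{diff}_D(L_h,L_*)$ of a hypothesis $L_h$ is the probability that it mislabels such an instance. Throughout, $\epsilon,\delta\in(0,1]$, and *polynomial* means polynomial in $1/\epsilon$, $1/\delta$, $n$ and the size of the target.

**Definition 1** *An algorithm $A$* pac-learns *a class $C$ if it runs in polynomial time and, for every $L_*\in C$ and every $D$, the hypothesis returned by $A(\epsilon,\delta)$ has error at most $\epsilon$ with probability at least $1-\delta$. If such an algorithm exists, $C$ is* pac-learnable.

As in [Chrisman 89, footnote 4], $A$ is assumed to return a hypothesis in polynomial time on every run, including when $L_*\notin C$, and its hypotheses are assumed to be evaluable in polynomial time.

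## 3 Evaluating a Bias

The bias $C$ is *correct* if $L_*\in C$. A bias evaluator must learn when the bias is correct, and must avoid endorsing a poor hypothesis when it is not.

**Definition 2 (Chrisman 89)** *An algorithm that either outputs a hypothesis or reports a bad bias is a* bias-evaluating pac-learning algorithm *for $C$ if the following hold for every $L_*$ and $D$.*

1. *For $L_*\in C$, it has probability at least $1-\delta$ of outputting a hypothesis with error at most $\epsilon$.*
2. *For $L_*\notin C$, it has probability at least $1-\delta$ of either outputting such a hypothesis or reporting a bad bias.*
3. *Its running time is polynomial.*

### 3.1 Proving Reliability

Figure 1 gives Chrisman's construction.

> Fix a *pac*-learning algorithm $A$ for $C$ and a constant $0<\psi<1$. On input $\epsilon,\delta$:
>
> 1. Set $\epsilon_{new}=\psi\epsilon$ and $\delta_{new}=1-\sqrt{1-\delta}$. Take an integer $m\ge \dfrac{2}{(\epsilon-\epsilon_{new})^2}\ln\dfrac{2}{\delta_{new}}$.
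> 2. Let $L_h$ be the result of $A(\epsilon_{new},\delta_{new})$.
> 3. Draw $m$ fresh examples, and let $q$ be the fraction that $L_h$ mislabels.
> 4. Output $L_h$ if $q\le t$, where $t=(\epsilon_{new}+\epsilon)/2$. Otherwise report a bad bias.

Figure 1: The algorithm $A_B$

Write $p$ for the true error of $L_h$, and put $g=(\epsilon-\epsilon_{new})/2$. Step 1 then says that

$$t-g=\epsilon_{new},\qquad t+g=\epsilon,\qquad e^{-2mg^2}\le\delta_{new}/2. \tag{1}$$

Say that the test *errs* if it rejects although $p\le t-g$, or accepts although $p>t+g$. The two kinds of error have a common description, which is all the proof needs: **$t$ lies between $p$ and $q$** (possibly $t=q$), **and $|t-p|\ge g$.**

**Lemma 1** *For any fixed $L_h$, the test errs with probability at most $e^{-2mg^2}$.*

**Proof:** If $p$ is 0 or 1, then with probability one $q=p$ and the test does not err. So let $0<p<1$.

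Record the test as a string $s\in\{0,1\}^m$, with a 1 for each mistake. A coin that shows 1 with probability $x$ produces $s$ with probability

$$w_s(x)=x^{mq}(1-x)^{m(1-q)},\qquad\text{and}\qquad \frac{d}{dx}\ln w_s(x)=\frac{m(q-x)}{x(1-x)}.$$

The test itself produces $s$ with probability $w_s(p)$.

Suppose the test errs on $s$, and let $x$ travel along the interval $I\subset(0,1)$ from $p$ to $t$. Since $t$ lies between $p$ and $q$, the point $x$ moves toward $q$ all the way. Hence $w_s$ increases, and $|q-x|\ge|t-x|$ throughout. Using $x(1-x)\le 1/4$,

$$\ln\frac{w_s(t)}{w_s(p)}=\int_I\frac{m\,|q-x|}{x(1-x)}\,dx\;\ge\;4m\int_I|t-x|\,dx=2m(t-p)^2\ge 2mg^2. \tag{2}$$

Thus $w_s(p)\le e^{-2mg^2}w_s(t)$. Sum over the strings on which the test errs. Their probabilities $w_s(t)$ total at most 1. □

**Theorem 1 (Chrisman 89)** *For every pac-learning algorithm $A$ for $C$ and every constant $0<\psi<1$, the algorithm $A_B$ is a bias-evaluating pac-learning algorithm for $C$.*

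Parts 1 and 2 of Definition 2 hold for every $m$ allowed by Figure 1. Part 3, here as in the original, presumes that $m$ is chosen of polynomial size, for instance as small as allowed.

**Proof:** The test examples are independent of the run of $A$. By Lemma 1 and (1), conditional on any such run, the test avoids erring with probability at least $1-\delta_{new}=\sqrt{1-\delta}$.

1. If $L_*\in C$, then $p\le\epsilon_{new}$ with probability at least $\sqrt{1-\delta}$. A test that does not err accepts such a hypothesis. So $A_B$ outputs a hypothesis of error at most $\epsilon$ with probability at least $\sqrt{1-\delta}\cdot\sqrt{1-\delta}=1-\delta$.

2. For any target, a test that does not err either reports a bad bias or accepts a hypothesis with $p\le\epsilon$. This has probability at least $\sqrt{1-\delta}\ge1-\delta$.

3. We have $1/\epsilon_{new}=1/(\psi\epsilon)$. Also $1/\delta_{new}\le2/\delta$, because $\delta=2\delta_{new}-\delta_{new}^2$. So the call to $A$ takes polynomial time. The test adds $m$ evaluations of $L_h$, and the least allowed $m$ is $O(\epsilon^{-2}\ln(4/\delta))$. □

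Applying the theorem to a learner whose hypotheses are represented in $C$ gives Chrisman's corollary, under the same convention on running time.

**Corollary 1** *Every pac-learnable class whose concepts can be evaluated in polynomial time has a bias-evaluating pac-learning algorithm.*

### 3.2 Another Look at the Proof

Once a binomial tail bound is granted, Theorem 1 takes only a few lines, and Chrisman's three lemmas are easily condensed. But the tail bound is where the work lies, so proofs should be compared with that work included.

The original route passes through Hoeffding's inequality. Its proof applies Markov's inequality to an exponential moment, factors the moment, bounds each factor by a calculus lemma, optimizes a free parameter, and treats the second tail by symmetry.

The shortest complete route I know from the literature avoids moments. It combines the likelihood-ratio proof in [Mulzer 18, Sections 3.4 and 4.1] with Pinsker's inequality, and has five steps.

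1. For the upper tail, show that the likelihood ratio is monotone in the number of mistakes, and reduce to $q=t$.
2. Identify the ratio there as $e^{m\,\mathrm{KL}(t\|p)}$, where $\mathrm{KL}$ is binary relative entropy.
3. Sum over the records.
4. Prove $\mathrm{KL}(t\|p)\ge2(t-p)^2$ by calculus.
5. Obtain the lower tail by exchanging zeros and ones and using a symmetry of $\mathrm{KL}$.

Lemma 1 keeps step 3 and replaces the other four by line (2), which is no longer than the usual proof of step 4 alone. The saving comes from leaving the observed fraction $q$ inside the integral. There the reduction to the worst record is just $|q-x|\ge|t-x|$, which is true on either side of the threshold. The left-hand integral never has to be evaluated, so relative entropy does not appear.

Line (2) also shows where the construction has room to spare. Keep only the part of $I$ within distance $g$ of $t$. On that part $x(1-x)\le x\le\epsilon$, so the left-hand integral is at least $mg^2/(2\epsilon)$. The proof of Theorem 1 therefore also works whenever

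$$m\ge\frac{8}{(1-\psi)^2\,\epsilon}\ln\frac1{\delta_{new}}.$$

This dependence on $1/\epsilon$ in place of $1/\epsilon^2$ is well known, and is usually derived from a separate pair of multiplicative tail bounds [Angluin & Valiant 79].

### 3.3 Extending the Proof

Chrisman also treats the $h$-dense learners of [Amsterdam 88]. Such a learner $A^h$ takes its hypotheses from a class $C_1$. For targets in a class $C_2$, it achieves error at most $h+\epsilon$ with probability at least $1-\delta$, where $h\ge0$ is fixed. The running-time assumptions are as before. Let $A^h_B$ be the algorithm of Figure 1 with $A^h$ in place of $A$ and with threshold $t=h+(\epsilon_{new}+\epsilon)/2$.

**Theorem 2 (Chrisman 89)** *The algorithm $A_B^h$ satisfies Definition 2 for the class $C_2$, with error bound $h+\epsilon$ in place of $\epsilon$.*

**Proof:** Now $t-g=h+\epsilon_{new}$ and $t+g=h+\epsilon$. If $t\ge1$, the test always accepts and every hypothesis has error at most $h+\epsilon$, so the test never errs. If $t<1$, Lemma 1 applies, since its proof is valid for any threshold in $(0,1)$. In either case the proof of Theorem 1 goes through with $h$ added to both error bounds. □

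## 4 Related Work

The algorithms, Theorems 1 and 2, and Corollary 1 are due to [Chrisman 89], as is the use of $(1-\delta_{new})^2=1-\delta$ to combine the learner with the test. He traces the testing of a hypothesis on fresh examples to [Angluin 86], and relates it to Hypothesis Filtering [Etzioni 88].

The estimate in Lemma 1 is classical. It follows from the binomial tail bounds of [Okamoto 59], which build on [Chernoff 52] and were extended to bounded variables by [Hoeffding 63]. No new inequality is claimed here.

The closest earlier proofs are the likelihood-ratio method of [Chen 13] and the encoding argument in [Mulzer 18], which Mulzer attributes to discussions with Devroye, Lugosi and Morin (see also [Morin *et al.* 17]). Comparing the true coin with a coin at the threshold comes from this line of work, and as a change of measure it goes back to Cramér. When $q=t$, line (2) is the integrated form of the textbook proof of the binary Pinsker inequality [Cover & Thomas 06, Lemma 11.6.1]. The contribution here is to apply that calculation directly to the likelihood of an arbitrary misleading record, so that the surrounding steps drop out. I have not seen this arrangement in print, although an argument so short may be folklore.

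Other elementary approaches to tail bounds include the stability argument of [Steinke & Ullman 17] and the combinatorial argument of [Kuszmaul 25]. Both lose a constant factor in the exponent, while Chebyshev's inequality calls for a sample size proportional to $1/\delta$. Any of these yields Corollary 1 with a larger test, but none justifies the sample size in Figure 1 over the full range of parameters.

## 5 Conclusion

Chrisman's test reaches a wrong verdict only when its threshold separates the true error from the observed error, and the true error is at least $g$ from the threshold. Moving the true error to the threshold makes every such record at least $e^{2mg^2}$ times as likely, so such records must have been rare. This one observation proves the reliability of bias evaluation with the original parameters, for both ordinary and $h$-dense learners.
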